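# The Price of Stubbornness in the Gaussian Assistive Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assistive multi-armed bandit, a robot pulls arms for a human who is still learning what she likes. It sees her suggestions but not her rewards. We ask how well it can do when she changes her mind only on evidence exceeding $\eta>0$ standard errors. Consider a fixed number of unit-variance Gaussian arms with means in $[0,1]$, and a robot that knows $\eta$ and the horizon $T$. We prove that the minimax regret is $\Theta(T^{2/(3+2\lambda)})$ and that the optimal Bayesian regret under the uniform prior is $\Theta(T^{1/(2+\lambda)})$. Here $2\lambda$ is the first positive zero of the parabolic cylinder function $\nu\mapsto\mathcal D_\nu(-\eta)$. Every positive threshold therefore rules out $\sqrt T$ minimax regret, and every minimax exponent strictly between $1/2$ and $2/3$ occurs. The upper bounds hold for any human whose choices respect confidence intervals of radius $\eta$ standard errors, even if her rule is unknown and she sometimes suggests a uniformly random arm.

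## I. Introduction

A robot that learns preferences from behavior may be watching someone who has not finished learning them herself. Chan, Hadfield-Menell, Srinivasa and Dragan [1] formalized this situation as the *assistive multi-armed bandit*. They showed that a robot can make a noisily greedy human consistent, and that a win-stay-lose-shift human permits optimal regret with Bernoulli rewards. They also bounded the team's performance by the information in the human's suggestions. Other work recovers preferences from a learner by observation alone [2]–[4], or makes recommendations from her acceptances and pairwise choices [5], [6].

The closest regret bounds are due to Maran et al. [7], whose learner sees the ranking of the sample means. They show that logarithmic regret is impossible and that instance-dependent and worst-case guarantees conflict. Even so, they attain $\widetilde O(\sqrt T)$ worst-case regret with Gaussian rewards. This is nearly the rate available when rewards are observed [8], which suggests that a myopic human is, in the worst case, almost as useful as the rewards themselves.

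That conclusion depends on the human reporting every change of leader, however small. People tend to keep their current choice [9], and an agent with switching costs can behave like one running a hypothesis test [10]. Suppose a robot makes your coffee and occasionally tries another blend. You keep asking for your usual. Perhaps the new blend is much worse, or perhaps it is slightly better and you are not yet convinced. How long should the robot keep trying?

We answer this question for the *confident* agents of Banihashem et al. [11], who may choose any arm that their confidence intervals do not exclude. That work shows, for Bernoulli rewards, that such agents have linear regret in isolation. To our knowledge, their optimal regret under assistance has not been determined.

For a fixed number of unit-variance Gaussian arms, we make three contributions: 1) we construct a stubborn human for whom every robot has worst-case regret polynomially larger than $\sqrt T$; 2) we give a robot that, knowing $\eta$ and $T$, matches this bound up to a constant for all $\eta$-confident humans, and we likewise determine the Bayesian rate and the trade-off between instance and worst-case regret; and 3) we show that no robot attains the minimax exponent for two different thresholds. *In this family, random lapses leave the regret exponent unchanged, while every increase in stubbornness makes it worse.*

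## II. A Family of Learners

### A. The Gaussian Assistive Bandit

There are $N\ge2$ arms with means $\mu\in[0,1]^N$ and independent $\mathcal N(\mu_i,1)$ rewards. In each round $t\le T$:

1. The human $H$ suggests an arm $h_t$.
2. The robot $A$ pulls an arm $a_t$. It may use $T$, the suggestions so far and private randomness.
3. The human observes $a_t$ and its reward.

Fix an optimal arm $*$ and put $\Delta_i=\mu_*-\mu_i$. If $T_i$ is the total number of pulls of arm $i$, the regret is
$$R(A\circ H,\mu)=\sum_i\Delta_i\,\mathbb E[T_i].$$
The *Bayesian regret* is the integral of this quantity over $\mu\in[0,1]^N$.

We write $n_i$ for the number of pulls of arm $i$ before the current round. We represent the average of its first $m$ rewards as $\hat\mu_i(m)=\mu_i+W_i(m)/m$, where the $W_i$ are independent standard Brownian motions. For such a motion $W$ and $M,x>0$, time inversion and reflection give
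$$\Pr\Big(\sup_{t\ge M}W(t)/t\ge x\Big)\le e^{-Mx^2/2}.\tag{1}$$

### B. Confident Humans

Define
$$U_i(m)=\hat\mu_i(m)+\frac{\eta}{\sqrt m},\qquad L_i(m)=\hat\mu_i(m)-\frac{\eta}{\sqrt m},$$
with $U_i(0)=\infty$ and $L_i(0)=-\infty$. Arm $j$ is *dominated* if $U_j(n_j)<L_i(n_i)$ for some $i$.

A human is *$\eta$-confident with lapse rate $\rho\in[0,1)$* if she acts as follows in each round:

- She chooses an undominated *intended arm*, by any history-dependent and possibly randomized rule.
- Independently of everything so far, she *lapses* with probability $\rho$ and suggests a uniformly random arm. Otherwise she suggests the intended arm.

For $\rho=0$, this is the Gaussian version of the class in [11], whose parameter is the square of ours. The same domination rule, with growing intervals, appears in [5]. The class contains greedy and $\epsilon$-greedy humans, as well as moderate optimists and pessimists.

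### C. The Stubborn Human

The *stubborn human* $S_\eta$ keeps a favorite arm $f$, initially arm 1. At the start of each round she checks whether some $j$, with $n_j,n_f\ge1$, satisfies
$$\hat\mu_j(n_j)-\hat\mu_f(n_f)>\eta\sqrt{1/n_j+1/n_f}.\tag{2}$$
If so, she replaces $f$ by an arm with the highest sample mean. Her intended arm is $f$.

She is $\eta$-confident because $\sqrt{x+y}\le\sqrt x+\sqrt y$. Once arm 1 has been pulled, the intentions of $S_0$ are greedy. Throughout, all humans have the same fixed lapse rate $\rho$, which may be zero.

### D. The Persistence Exponent

The process $V(u)=e^{-u/2}W(e^u)$ is a stationary Ornstein–Uhlenbeck process with generator $\frac12(\partial_x^2-x\partial_x)$. On $L^2$ of the standard normal law, define
$$Q^y_u\phi(x)=\mathbb E\big[\phi(V(u));\ V\le y\text{ on }[0,u]\ \big|\ V(0)=x\big].$$

We use the following classical facts about this killed process (see [12]–[14]). The operator $Q^y_u$ is self-adjoint and positive semidefinite. Its norm is an eigenvalue $e^{-\lambda(y)u}$, whose unit eigenfunction $\psi_y$ is positive on $(-\infty,y)$ and does not depend on $u$. The number $2\lambda(y)$ is the first positive zero of $\nu\mapsto\mathcal D_\nu(-y)$. The function $\lambda$ is positive and strictly decreasing, with $\lambda(0)=1/2$ and $\lambda(\infty)=0$.

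Substituting $\phi=e^{x^2/4}\chi$ in the Rayleigh quotient gives
$$\lambda(y)+\frac14=\inf\Big\{\int\Big(\frac{\chi'^2}{2}+\frac{x^2\chi^2}{8}\Big)dx:\ \chi\in H^1_0(-\infty,y),\ \int\chi^2dx=1\Big\}.$$
It follows that
$$\lambda(y+d)\ge\lambda(y)-d\qquad(y,d\ge0).\tag{3}$$
Indeed, for $d\le1$, translate $\chi$ by $d$ and use $(x+d)^2\ge(1-d)x^2-d$. This gives $\lambda(y+d)+\frac14\ge(1-d)(\lambda(y)+\frac14)-\frac d8$, which implies (3) since $\lambda(y)\le\frac12$. For $d>1$ the claim is trivial. In particular, $\lambda$ is continuous on $[0,\infty)$.

## III. Theoretical Results

Fix $N$, $\rho$ and $\eta>0$, and write
$$\lambda=\lambda(\eta)\in(0,\tfrac12),\qquad \alpha=\alpha(\eta)=\frac{2}{3+2\lambda},\qquad\beta=\frac1{2+\lambda}.$$
Positive constants $c,C$ may depend on $N,\eta,\rho$ and on parameters explicitly fixed in a statement.

### A. Optimal Regret

**Theorem 1.** *In the model of Section II, let $\mathcal H$ be either $\{S_\eta\}$ or the class of all $\eta$-confident humans. Robots may depend on $\eta$ and $T$. As $T\to\infty$:*

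1. $\inf_A\sup_{H\in\mathcal H}\sup_\mu R(A\circ H,\mu)=\Theta(T^\alpha)$.
2. $\inf_A\sup_{H\in\mathcal H}\int R(A\circ H,\mu)\,d\mu=\Theta(T^\beta)$.
3. *Fix $0<\sigma\le\alpha$. Uniformly over $\mathcal H$, some robot has regret $O(T^\sigma)$ at each fixed $\mu$ and worst-case regret $O(T^{1-\sigma(1/2+\lambda)})$. Conversely, suppose a robot assisting $S_\eta$ has regret $O(T^\sigma)$ at one fixed instance whose unique best arm is 1. Then its worst-case regret is $\Omega(T^{1-\sigma(1/2+\lambda)})$.*

Table I gives rounded values of the exponents. We prove the lower bounds in this section and the upper bounds in Section IV.

**Table I: Optimal regret exponents**

| Threshold $\eta$ | $\to0$ | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| Persistence $\lambda$ | 1/2 | 0.324 | 0.194 | 0.049 | 0 |
| Minimax $\alpha$ | 1/2 | 0.548 | 0.590 | 0.646 | 2/3 |
| Bayesian $\beta$ | 2/5 | 0.430 | 0.456 | 0.488 | 1/2 |

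### B. How Long Evidence Stays Insignificant

A slightly better arm can fail test (2) for $n$ consecutive pulls with probability of order $n^{-\lambda}$. Estimates of this kind go back to Breiman [12] and Uchiyama [13]. We prove the two versions we need.

**Lemma 2.** *For $n\ge1$ and $0\le\delta\le n^{-1/2}$,*
$$\Pr\big(\delta+W(v)\le\eta\sqrt v\ \text{ for all }v\in[1/n,2]\big)\ge cn^{-\lambda}.$$

*Proof.* Let $E$ be the event with $\delta=0$. It says that $V\le\eta$ on an interval of length $u=\log(2n)$, at the start of which $V$ equals $Z=\sqrt n\,W(1/n)$. With $c_0=\langle1,\psi_\eta\rangle^2>0$, we have
$$\Pr(E)=\langle1,Q^\eta_u1\rangle\ge c_0e^{-\lambda u},\qquad \mathbb E[|Z|;E]=\langle|x|,Q^\eta_u1\rangle\le e^{-\lambda u}.$$
Thus $\mathbb E[|Z|\mid E]\le1/c_0$.

Adding $\delta$ to the path shifts $Z$ by $d=\delta\sqrt n\le1$ and leaves the later increments unchanged. By a change of measure and Jensen's inequality, the probability in the lemma is
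$$\mathbb E\big[e^{dZ-d^2/2};E\big]\ge e^{-1/c_0-1/2}\Pr(E).\qquad\blacksquare$$

The second estimate allows a slightly raised boundary. It also controls how far a lower confidence bound can later fall below the true mean.

**Lemma 3.** *Fix $\xi\in(0,1/4]$ and $p\ge1$. For integers $a,b\ge1$, define*
$$F(a,b)=\{W(n)\le\eta\sqrt n+n^{1/2-\xi}\text{ for all integers }a\le n\le b\},$$
$$D(b)=\sup_{m\ge b}\Big(\frac\eta{\sqrt m}-\frac{W(m)}m\Big)^+.$$
*Then $\mathbb E[D(b)^p;F(a,b)]\le Cb^{-p/2}(a/b)^\lambda$.*

*Proof.* We have
$$\sqrt b\,D(b)\le\eta+\frac{|W(b)|}{\sqrt b}+Y,\qquad Y=\sqrt b\,\sup_{t\ge b}\frac{|W(t)-W(b)|}{t}.$$
The variable $Y$ is independent of the path up to time $b$. Its law does not depend on $b$, and (1) shows that it has all moments. With $\phi(x)=(1+|x|)^p$, it therefore suffices to prove
$$\mathbb E[\phi(W(b)/\sqrt b);F(a,b)]\le C(a/b)^\lambda.$$
This is immediate for $a\ge b$, so assume $a<b$.

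On each interval $[n,n+1]$, the path is its linear interpolation plus a Brownian bridge. These bridges are independent of one another and of the values at integer times. Let $G$ be the event that, for all $n\ge1$, the $n$th bridge stays below $n^{1/4}$. Then
$$\Pr(G)=\prod_{n\ge1}(1-e^{-2\sqrt n})>0.$$
The boundary defining $F$ is concave. So on $F(a,b)\cap G$ we have $W(t)\le\eta\sqrt t+2t^{1/2-\xi}$ throughout $[a,b]$. Equivalently, $V(u)\le\eta+2e^{-\xi u}$ on $[\log a,\log b]$.

Cut this interval into pieces of lengths $u_0,\dots,u_r$, all equal to 1 except possibly a shorter last piece. On piece $k$, the boundary is at most $\eta+d_k$, where $d_k=2e^{-\xi k}$. The Markov property and (3) give
$$
\begin{aligned}
\Pr(G)\,\mathbb E[\phi(W(b)/\sqrt b);F(a,b)]
&\le\langle1,Q_{u_0}^{\eta+d_0}\cdots Q_{u_r}^{\eta+d_r}\phi\rangle\\
&\le\|\phi\|\exp\Big(-\lambda\log\frac ba+\sum_kd_k\Big).
\end{aligned}
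$$
The series $\sum_kd_k$ converges, which completes the proof. $\blacksquare$

### C. Hardness of Assisting a Stubborn Human

As in the lower bounds of Maran et al. [7], we study a run in which the feedback never changes. Here we need its probability to exact order, for every schedule of pulls.

Let $\omega$ consist of the robot's randomness, the lapse times and the arms suggested during lapses. It is independent of the rewards. The *silent run* is the sequence of pulls that the robot makes if the intended arm is always 1. It is determined by $\omega$, regardless of $\mu$ or the human's actual threshold. Let $m(\omega)$ count its pulls of arms other than 1, and put
$$q(x)=\Pr\Big(\max_{v\le2}W(v)\le x\Big),$$
which is positive for $x>0$.

**Lemma 4.** *Condition on $\omega$.*

1. *If arm 1 is uniquely optimal and $\eta'\ge0$, then $A\circ S_{\eta'}$ follows the silent run with probability at least $\prod_{j\ge2}q(\Delta_j)$.*
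2. *Suppose $n\ge\max\{1,m(\omega)\}$, $\ 0\le\mu_2-\mu_1\le n^{-1/2}$, and $\mu_j\le\mu_1-1/4$ for $j\ge3$. Then $A\circ S_\eta$ follows the silent run with probability at least $cn^{-\lambda}$.*

*Proof.* Along the silent run, the counts $n_i(t)$ are deterministic. Let $E_j$ be the event that, at these counts, arm $j$ never passes the human's test against arm 1. On $\bigcap_jE_j$, induction on $t$ shows that the actual run is the silent run.

Each $E_j$ is increasing in the rewards of arm 1 and in the negatives of all other rewards. Increasing events of independent variables are positively correlated [15], so
$$\Pr\Big(\bigcap_jE_j\Big)\ge\prod_j\Pr(E_j).$$

Fix $j$. In rounds where both counts are positive, put
$$Z_t=\hat\mu_j(n_j(t))-\hat\mu_1(n_1(t)),\qquad v_t=\frac1{n_j(t)}+\frac1{n_1(t)}\le2.$$
Since $\operatorname{Cov}(\hat\mu_i(m),\hat\mu_i(m'))=1/\max\{m,m'\}$ and both counts are nondecreasing,
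$$\operatorname{Cov}(Z_t,Z_{t'})=\min\{v_t,v_{t'}\}.$$
Hence $(Z_t)$ has the law of $(\mu_j-\mu_1+W(v_t))$.

If $\mu_j<\mu_1$, this gives $\Pr(E_j)\ge q(\mu_1-\mu_j)$, proving part 1. In part 2, the same bound handles $j\ge3$. For $j=2$, every $v_t$ lies in $[1/n,2]$, so Lemma 2 applies. $\blacksquare$

**Proposition 5.** *Fix an instance $\mu^\circ$ whose unique best arm is 1. There is $c>0$ such that the following hold for every robot, every $\eta'\ge0$ and every $1\le B\le cT$.*

1. *If $R(A\circ S_{\eta'},\mu^\circ)\le B$, then $\sup_\mu R(A\circ S_\eta,\mu)\ge cTB^{-1/2-\lambda}$.*
2. *If the Bayesian regret of $A\circ S_\eta$ is at most $B$, then it is at least $cTB^{-1-\lambda}$.*

*Proof.* Either hypothesis implies $\mathbb E[m(\omega)]\le C_1B$ for a constant $C_1\ge1$. For the first, apply Lemma 4(1) at $\mu^\circ$. For the second, integrate it over the set where $\mu_1\ge1/2$ and all other means are at most $1/4$.

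Put $n=2C_1B$ and $\delta=1/(4\sqrt n)$. Then $\Pr(m(\omega)\le n)\ge1/2$, and $n\le T/2$ if $c$ is small enough. Consider the instances with
$$\mu_1\in[\tfrac12,\tfrac34],\qquad\mu_2-\mu_1\in[\tfrac\delta2,\delta],\qquad\mu_j\le\tfrac14\quad(j\ge3).$$
At each of them, Lemma 4(2) shows that the robot pulls arm 1 at least $T/2$ times with probability $\Omega(n^{-\lambda})$. Its regret is therefore $\Omega(T\delta n^{-\lambda})$, proving part 1. These instances have volume $\Omega(\delta)$, which proves part 2. $\blacksquare$

A robot that gives up on an arm after $n$ pulls wastes order $n$ reward when the arm is bad. When the arm is slightly better, it loses order $Tn^{-1/2-\lambda}$. Reordering the pulls cannot avoid this, because the schedule only changes the times at which one Brownian path is inspected.

## IV. An Algorithm for Assisting Confident Humans

An unknown confident human can keep suggesting any arm with a wide interval, and she can move between several such arms. Our robot responds by pulling the arms she suggests until their intervals are much narrower than those of the neglected arms. If she still neglects the best arm, its own rewards must be staying below a square-root boundary.

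The robot retires an arm after stage $B\sqrt s$, where $s$ is the last stage in which the human supported it. Short plurality votes filter out lapses.

**Algorithm 1: Assistance with square-root deadlines**

The parameters are $B\ge1$ and $\kappa>0$. Let $\ell_n=\lceil\log^2(n+1)\rceil$. Initially all arms are active, $s_i=1$ for all $i$, and the guess is $g=1$. For stages $n=1,2,\dots$, until time runs out:

1. Permanently *retire* each active arm $i$ with $n>B\sqrt{s_i}$.
2. *Top up* each active arm $i$ by pulling it until $n_i\ge n$.
3. Run a *block*: pull $g$ for $\ell_n$ rounds. The arm suggested most often in these rounds *wins* the block, with ties broken by index. Set $g$ to the winner, and then set $s_g=n$.
4. If the winner had at least $n^{1+\kappa}$ pulls when the block began, end the stage. Otherwise return to step 3.

Retired arms can still win blocks and be pulled in them. The algorithm does not use $\rho$.

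**Proposition 6.** *Fix $0<\kappa\le(1-2\lambda)/4$ and $p\ge1$. For every $B\ge1$, every $\eta$-confident human, every $\mu$ and every arm $j$ with $\Delta=\Delta_j>0$, Algorithm 1 satisfies*
$$\Delta\,\mathbb E[T_j]\le C\Big(B+\ell_T+\min\{T\Delta,\Delta^{-1-2\kappa}\}+\frac{T\Delta B^{-\lambda}}{(\Delta\sqrt B)^p}\Big).\tag{4}$$

*Proof.* For the analysis, continue the interaction forever, giving the human greedy intentions after round $T$.

*Step 1: counting pulls.* An arm that wins a nonfinal block of stage $n$ is pulled in the next block. At the start of its $k$th such winning block it therefore has at least $k-2$ pulls, and it must have fewer than $n^{1+\kappa}$. So stage $n$ has at most $N(n^{1+\kappa}+2)+1\le4Nn^2$ blocks.

Through stage $n$, a top-up leaves an arm with at most $n$ pulls. A block that is not the first of its stage leaves the pulled arm with at most $n^{1+\kappa}+2\ell_n$. First blocks contribute at most $n\ell_n$ pulls in total. Hence there is a constant $K\ge2$ such that
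$$n_i\le Kn^{1+\kappa}\quad\text{for all $i$ at the end of stage }n.\tag{5}$$

*Step 2: removing early errors.* Call a block *sound* if its winner is undominated in at least one of its rounds. In an unsound block of stage $n$, at least $\ell_n/N$ lapses land on one arm. Conditionally on all the $W_i$ and on the history before the block, Hoeffding's inequality bounds the probability of this by
$$N\exp\big(-2\ell_n(1-\rho)^2/N^2\big).$$

Next consider the condition
$$U_i(m)\le\mu_i+n^{-1/2-\kappa/4}\quad\text{for all }i\ne*\text{ and }m\ge n^{1+\kappa}.\tag{6}$$
It is independent of $W_*$. For $n$ above a constant, $\eta/\sqrt m$ is at most half the allowed error. By (1), the condition then fails with probability at most $Ne^{-n^{\kappa/2}/8}$.

Let $\Lambda$ be the least positive integer such that, in every stage $n\ge\Lambda$, all blocks are sound and (6) holds. A union bound over stages and blocks gives
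$$\Pr(\Lambda\ge x\mid W_*)\le\pi(x),\tag{7}$$
where $\pi$ depends only on $N,\eta,\rho,\kappa$ and decays faster than every power.

*Step 3: the cost of retiring the best arm.* Every arm eventually retires, since $s_i\le n$. Let $s$ be the value of $s_*$ when arm $*$ retires. Because $s_*$ never decreases, its last active stage is $b=\lfloor B\sqrt s\rfloor$. Use the notation of Lemma 3 with $W=W_*$ and $\xi=\kappa/4$, and put $D=D(b)$. After retirement $n_*\ge b$, so
$$L_*(n_*)\ge\mu_*-D.\tag{8}$$
We claim that
$$\mathbb E[D^p]\le CB^{-p/2-\lambda}.\tag{9}$$

Suppose $2^k\le s<2^{k+1}$, and set
$$a_k=\lceil K2^{(k+1)(1+\kappa)}\rceil,\qquad b_k=\lfloor B2^{k/2}\rfloor\le b.$$
Arm $*$ wins no block in stages $s+1,\dots,b$. It is therefore pulled only by top-ups in stages $s+2,\dots,b$. By (5), it has at most $a_k$ pulls at the end of stage $s+1$, and $a_k>s+1$. It follows that $n_*=n$ throughout the blocks of each stage $n\in[a_k,b]$.

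If also $n\ge\Lambda$, the last block of that stage is sound. Its winner $i\ne*$ has at least $n^{1+\kappa}$ pulls throughout the block. In some round, therefore,
$$L_*(n)\le U_i(n_i)\le\mu_*+n^{-1/2-\xi}.$$
This says that $W(n)\le\eta\sqrt n+n^{1/2-\xi}$. Since $a_k\Lambda\ge\max\{a_k,\Lambda\}$, the event $F(a_k\Lambda,b_k)$ occurs. Also $D\le D(b_k)$. By (7) and Lemma 3,
$$
\begin{aligned}
\mathbb E[D^p]&\le\sum_{k\ge0}\sum_{x\ge1}\pi(x)\,\mathbb E[D(b_k)^p;F(a_kx,b_k)]\\
&\le C\sum_{k\ge0}a_k^\lambda b_k^{-p/2-\lambda}\\
&\le CB^{-p/2-\lambda}\sum_{k\ge0}2^{k(\lambda/2+\kappa\lambda-p/4)}.
\end{aligned}
$$
The assumption on $\kappa$ gives $\lambda/2+\kappa\lambda-p/4\le-\kappa(1-\lambda)<0$. The series converges, proving (9).

*Step 4: pulls of a suboptimal arm.* Let $M\ge\Lambda$ be the least integer such that
$$U_j(m)<\mu_*-\Delta/2<L_*(m)\qquad\text{for all }m\ge M.$$
For integers $x>16\eta^2/\Delta^2$, (1) and (7) give
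$$\Pr(M>x)\le\pi(x)+2e^{-x\Delta^2/32}.$$
Since $\Delta\le1$, it follows that
$$\mathbb E\sqrt M\le C/\Delta,\qquad\mathbb E[M^{1+\kappa}]\le C\Delta^{-2-2\kappa}.\tag{10}$$

Work on the event $D<\Delta/2$. In every block of a stage $n\ge M$, we have $L_*(n_*)>\mu_*-\Delta/2$. This follows from $n_*\ge n$ if $*$ is active, and from (8) otherwise. Such a block is sound, so $j$ can win it only if $n_j<M$ when it begins. In particular, $j$ cannot win it while active.

Now consider the last pull of $j$ within the horizon.

- If it is a top-up, then $T_j\le B\sqrt M$, because $s_j\le M$ while $j$ is active.
- If it is in a block of a stage $n\le M$, then $T_j\le KM^{1+\kappa}$ by (5).
- If it is in a block of a stage $n>M$, then $j$ won the preceding block. At the start of that block it was retired and had fewer than $M$ pulls. Since $n\le T$, we get $T_j\le M+2\ell_T$.

Using also $T_j\le T$, we obtain
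$$\mathbb E[T_j]\le B\,\mathbb E\sqrt M+\min\{T,K\,\mathbb E[M^{1+\kappa}]\}+2\ell_T+T\Pr(D\ge\Delta/2).$$
Equations (9) and (10), together with Markov's inequality, give (4). $\blacksquare$

*Proof of Theorem 1.* For the lower bounds in parts 1 and 2, let $B$ be the larger of 1 and the relevant regret with $S_\eta$. If $B>cT$, there is nothing to prove. Otherwise Proposition 5 gives $B^{3/2+\lambda}\ge cT$ and $B^{2+\lambda}\ge cT$, respectively. The converse in part 3 is Proposition 5(1) with $\eta'=\eta$ and $B$ a constant multiple of $T^\sigma$.

For the upper bounds, take $\kappa=(1-2\lambda)/4$. Then
$$\min\{T\Delta,\Delta^{-1-2\kappa}\}\le T^{\frac{1+2\kappa}{2+2\kappa}}=T^{\frac{3-2\lambda}{5-2\lambda}}\le T^\alpha,$$
where the comparison of exponents reduces to $(1-2\lambda)^2\ge0$.

Let $B=T^\sigma$. Since $\sigma\le\alpha\le1-\sigma(1/2+\lambda)$, (4) with $p=1$ gives worst-case regret $O(T^{1-\sigma(1/2+\lambda)})$. With $p=2/\sigma$, it gives $O(T^\sigma)$ at each fixed $\mu$. This proves part 3, and $\sigma=\alpha$ gives part 1.

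For part 2, the law of $\Delta_j$ under the uniform prior has density at most 1 on $(0,1]$. The third term of (4) integrates to $O(T^{\kappa/(1+\kappa)})=O(T^{1/5})$. Using the better of $p=1$ and $p=3$, the last term integrates to at most
$$TB^{-1/2-\lambda}\int_0^1\min\Big\{1,\frac1{B\Delta^2}\Big\}d\Delta\le2TB^{-1-\lambda}.$$
Taking $B=T^\beta$ gives Bayesian regret $O(T^\beta)$. $\blacksquare$

## V. Consequences for Modeling the Human

### A. The Cost of Assuming the Wrong Threshold

The experiments in [1] show that a robot can be hurt by an incorrect model of learning. Here the cost is unavoidable, even for a robot that tries to learn the threshold. Write $\alpha(0)=1/2$.

**Corollary 7.** *Let $0\le\eta'<\eta$. If a robot has worst-case regret at most $T^{\alpha(\eta')+o(1)}$ with $S_{\eta'}$, then its worst-case regret with $S_\eta$ is at least*
$$T^{1-\alpha(\eta')(1/2+\lambda(\eta))-o(1)}.$$
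*The limiting exponent is strictly larger than $\alpha(\eta)$.*

*Proof.* Apply Proposition 5(1). The last claim follows from $\alpha(\eta')<\alpha(\eta)$ and the identity $\alpha=1-\alpha(1/2+\lambda)$. $\blacksquare$

For example, a robot with $\widetilde O(\sqrt T)$ regret for the greedy human $S_0$ has worst-case exponent at least $3/4-\lambda(2)/2\approx0.726$ with $S_2$.

A cautious robot does better than this. Run Algorithm 1 with $B=T^{2/3}$ and $\kappa=(1-2\lambda(1))/4$. Proposition 6, applied with threshold $\max\{1,\eta\}$ and $p=1$, gives regret $O(T^{2/3})$ for every fixed $\eta$.

### B. Limiting Mutual Information Does Not Determine the Rate

Proposition 6 of [1] bounds performance using the mutual information between the best arm and the suggestions. Under the uniform prior, this information tends to its maximum, $\log N$, for every $\eta>0$ when we use the robot of Theorem 1(2).

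To see this, let $J$ be that robot's most pulled arm. The robot is deterministic, so $J$ is a function of the suggestions. Its Bayesian regret is at least $(T/N)\,\mathbb E[\Delta_J]$, so $\mathbb E[\Delta_J]\to0$. The best arm is almost surely unique, and hence $\Pr(J\ne*)\to0$. Fano's inequality gives the claim.

The humans $S_\eta$ thus convey the same limiting information about the best arm, although their optimal Bayesian exponents fill the interval $(2/5,1/2)$.

## VI. Discussion

### A. Summary

For a fixed number of Gaussian arms, the consistency guarantee of [1] extends to all $\eta$-confident humans, in the sense that regret is $o(T)$ for a known horizon. It can be sharpened to worst-case regret $O(T^{2/(3+2\lambda(\eta))})$ and no further. A human who runs a simple significance test is already as hard to assist as the whole class, up to a constant.

### B. Limitations and Future Work

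*1) Other rewards and many arms:* Our proofs use Gaussian rewards whose variance matches the human's intervals. We do not determine the rates for Bernoulli rewards, or the optimal dependence of the constants on $N$, $\eta$ and $\rho$. In particular, Theorem 1 makes no claim at $\eta=0$.

*2) Other forms of interaction:* The robot knows the horizon, and lapses are uniform and independent. We have not analyzed general noisily greedy humans, or the turn-taking and preemptive modes of [1].

### C. Closing Remarks

An unchanged request can come from a firm preference or from a person who has not yet been persuaded. In this model, the robot's optimal regret is set by how long the second explanation remains plausible.
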